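# Stein Variational Gradient Descent Can Converge to the Wrong Distribution beyond $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Karagulyan and Richtárik analyzed Stein Variational Gradient Descent (SVGD) for targets $\pi\propto e^{-V}$ with $\|\nabla^2V\|_{op}\le L_0+L_1|\nabla V|$. We show that, in the population limit, the exponent $1$ in this condition is a threshold for the validity of the method. Take $d\ge2$ and a Gaussian or inverse multiquadric kernel. For every $\rho>1$ we construct a smooth, unimodal, sub-Gaussian target with $\|\nabla^2V\|_{op}\le1+|\nabla V|^\rho$ for which *every* probability density is arbitrarily close, in total variation, to the limit of an SVGD trajectory. These trajectories start from specially chosen smooth densities with finite KL divergence, and their Stein Fisher information is $O(t^{-2})$. The result holds for the continuous-time flow and, with a target depending on the step-size, for every constant step-size. For $\rho\le1$, the flow converges weakly to $\pi$ from every start with finite KL divergence. Among radial kernels with a positive decreasing spectral density and a finite fourth spectral moment, we determine exactly which ones admit the failure of the flow.

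## 1 Introduction

A basic task in Bayesian computation is to sample from a density
$$\pi(x)=\frac1Z e^{-V(x)},\qquad x\in\mathbb R^d,$$
given the potential $V$ but not the constant $Z$. The least one asks of a sampler is *consistency*: its output should converge weakly to $\pi$.

For SVGD, consistency is proved in two steps. A descent lemma shows that the Stein Fisher information tends to zero. One then shows that only $\pi$ can be the limit. Smoothness of $V$ enters the first step as a restriction on the step-size. It is therefore natural to expect that it can be dropped in continuous time, where the KL divergence decreases automatically. We show that this expectation is wrong.

### 1.1 SVGD

SVGD was introduced by Liu and Wang (2016), and its population limit was first studied by Liu (2017). Lu et al. (2019) proved well-posedness and weak convergence of the flow for potentials of polynomial growth. Korba et al. (2020) and Salim et al. (2022) obtained descent lemmas for $L$-smooth potentials.

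Sun et al. (2022) extended the descent lemma to the $(L_0,L_1)$ condition of Zhang et al. (2020), assuming also a transport inequality and polynomial growth. Liu et al. (2026) removed transport inequalities under a one-sided smoothness condition. Finite-particle rates are given by Banerjee et al. (2025), and local rates for the flow by Chizat et al. (2026).

The second step has its own literature. Gorham and Mackey (2017) showed that the kernel Stein discrepancy can vanish along sequences that escape to infinity. SVGD cannot escape in this way, since a bound on the KL divergence gives tightness. For tight sequences, Barp et al. (2024) proved that standard translation-invariant kernels identify $\pi$ when $\nabla V$ grows at most root-exponentially.

To our knowledge, there was no example in which the population flow, with a standard kernel, a smooth positive target and finite initial KL divergence, has a weak limit other than $\pi$.

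### 1.2 Contributions

**Inconsistency.** Theorem 1 gives such examples for $d\ge2$ and for kernels with a unique continuation property, which include the Gaussian and inverse multiquadric (IMQ) kernels. For a single target, the limits of SVGD come arbitrarily close to every probability density. Along the flow, the solution is unique, the KL divergence decreases, and the Stein Fisher information is $O(t^{-2})$.

**Smoothness.** The target can be chosen with $\|\nabla^2V\|_{op}\le\ell(|\nabla V|)$ for any smooth nondecreasing $\ell\ge1$ such that $\int_1^\infty du/\ell(u)<\infty$. This includes $\ell(u)=1+u\log^\alpha(e+u)$ with $\alpha>1$. For $\alpha<1$, Theorem 2 shows that regular solutions of the flow are consistent. For these kernels, $(L_0,L_1)$-smoothness is thus within one logarithm of the weakest admissible bound of this form. Gradient descent in $\mathbb R^d$, by contrast, tolerates every subquadratic $\ell$ (Li et al., 2023).

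**Kernels.** For radial kernels with decreasing spectral density, a logarithmic integral decides whether the flow can fail in this way (Corollary 1). It cannot for the Matérn kernels that satisfy our assumptions.

**Scope.** All results concern the population limit. The potentials of Theorem 1 have very rapidly growing gradients, and the initial density is adapted to the potential in the far tails. We do not claim failure for polynomial potentials or for a Gaussian initialization.

| Paper | Dynamics | Condition | Conclusion |
|---|---|---|---|
| Lu et al. (2019) | flow | polynomial growth | $\mu_t\Rightarrow\pi$ |
| Salim et al. (2022) | iteration | $L$-smooth, $\mathrm T_1$ | rate for $I_{\rm Stein}$ |
| Sun et al. (2022) | iteration | $(L_0,L_1)$, generalized $\mathrm T_p$, polynomial growth | rate for $I_{\rm Stein}$ |
| Liu et al. (2026) | iteration | upper smoothness | rate for $I_{\rm Stein}$ |
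| Theorem 2 | regular flow | $\alpha<1$, or a kernel with (loc) | $\mu_t\Rightarrow\pi$ |
| Theorem 1 | both | $\alpha>1$, a kernel with (UC), $d\ge2$ | examples with $I_{\rm Stein}\to0$ and a wrong limit |

*Table 1: Results in the population limit. The conditions (loc) and (UC) are defined in Section 2.3.*

### 1.3 Paper structure

Section 2 defines the dynamics and lists the assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses open questions. The proofs are in the Appendix.

## 2 Mathematical setting of the problem

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $\omega=(1,\dots,1)/\sqrt d$. Open balls are $B(x,r)$ and $B_r=B(0,r)$. The identity map is $I$, the Jacobian is $J$, and
$$\|\psi\|_{C^1(\Omega)}=\sup_\Omega\big(|\psi|+\|J\psi\|_{op}\big).$$
Measures and their densities share a symbol, and $\Rightarrow$ denotes weak convergence. Potentials are always $C^2$, with $e^{-V}$ integrable.

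The kernel $k$ has RKHS $\mathcal H_0$. We put $k_x=k(x,\cdot)$ and $\mathcal H=\mathcal H_0^d$. The unmarked norm $\|\cdot\|$ is that of $\mathcal H$ or $\mathcal H_0$.

### 2.2 The definition of the SVGD

For $\mu$ with $\int|\nabla V|\,d\mu<\infty$, define
$$\Psi_V(x)=k_x\nabla V(x)-\nabla_xk_x,\qquad g_\mu=\int\Psi_V\,d\mu,\qquad I_{\rm Stein}(\mu\mid\pi)=\|g_\mu\|^2 .$$
The reproducing property gives $\langle g_\mu,\psi\rangle=\int(\nabla V\cdot\psi-\operatorname{div}\psi)\,d\mu$. The dynamics is
$$X_0=I,\qquad \dot X_t=-g_t\circ X_t,\qquad \mu_t=X_t\#\mu_0,\qquad g_t=g_{\mu_t}.\tag{SVGD}$$
We call the $g_t$ its *directions*, and we treat two cases together.

- **The iteration**, with step-size $\gamma>0$. Time runs over $\mathbb T=\gamma\mathbb N$, and $\dot X_t$ means $(X_{t+\gamma}-X_t)/\gamma$. An integral $\int_T^{T'}dt$ means $\gamma\sum_{T\le t<T'}$.
- **The flow**, labelled $\gamma=0$. Here $\mathbb T=[0,\infty)$, and a solution is required to have $t\mapsto g_t$ continuous in $\mathcal H$.

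A solution of the flow is *regular* if for every $T$ there is $r>0$ with
$$\int\sup_{t\le T}\ \sup_{B(X_t(x),r)}\big(|\nabla V|+\|\nabla^2V\|_{op}\big)\,\mu_0(dx)<\infty.\tag{1}$$

### 2.3 Assumptions

The first assumption holds throughout.

**Assumption (ker).** $k(x,y)=\int e^{i\xi\cdot(x-y)}\hat k(\xi)\,d\xi$, where $\hat k$ is an even probability density that is bounded away from zero on compact sets and has a finite fourth moment.

Then $\mathcal H_0$ consists of the real functions $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ with $\|f\|^2=\int|\hat f|^2/\hat k<\infty$. This representation gives the following facts, with a constant $B\ge1$.

- **(K1)** $\|k_x\|=1$, $\|\nabla_xk_x\|\le B$, and both maps are $B$-Lipschitz in $x$. Every $\psi\in\mathcal H$ is $C^1$, with $|\psi|\le\|\psi\|$ and $\|J\psi\|_{HS}\le B\|\psi\|$.
- **(K2)** $\psi$ and $J\psi$ vanish at infinity, uniformly for $\psi$ in a compact subset of $\mathcal H$.
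- **(K3)** The functions $k_z$ at distinct points $z$ are linearly independent.

The next two assumptions describe opposite kinds of kernels.

**Assumption (UC).** No nonzero $f\in\mathcal H_0$ vanishes on a nonempty open set.

**Assumption (loc).** $\mathcal H_0$ contains probability densities supported in arbitrarily small balls around $0$.

Following Li et al. (2023), we call $V$ *$\ell$-smooth* if $\|\nabla^2V\|_{op}\le\ell(|\nabla V|)$ everywhere.

**Assumption $(\ell)$.** The function $\ell:[0,\infty)\to[1,\infty)$ is nondecreasing and smooth on $(0,\infty)$, and $\int_1^\infty du/\ell(u)<\infty$.

This implies $\ell(u)/u\to\infty$, because $u/(2\ell(u))\le\int_{u/2}^u1/\ell$.

**Assumption (temp, $q$).** For some $K\ge1$ and $q\ge0$,
$$\|\nabla^2V(x)\|_{op}\le K(1+|x|)^q\big(1+|\nabla V(x)|\big)\quad\text{for all }x.$$

The case $q=0$ is $(L_0,L_1)$-smoothness.

**Lemma 1.** *Let $\mathrm{KL}(\mu_0\mid\pi)<\infty$. A regular solution of the flow is the only solution starting from $\mu_0$, and it satisfies*
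$$\mathrm{KL}(\mu_T\mid\pi)+\int_0^T\|g_t\|^2dt=\mathrm{KL}(\mu_0\mid\pi).\tag{2}$$
*A regular solution exists if $\mu_0$ has compact support or $V$ is $(L_0,L_1)$-smooth.*

## 3 Main result

The mechanism is as follows. A tiny mass on a very steep slope exerts a force of order one. Under (UC), forces applied in any small ball, however distant, can approximately cancel any direction $g_\mu$. So a small change of $V$ and $\mu$ far away can stop the whole dynamics for a prescribed time.

Call $(V,\mu)$ an *admissible pair* if:

- $\mu$ is a smooth, compactly supported probability density;
- $V$ is $C^\infty$ and $\ell$-smooth, $V\ge|x|^2/2$, and $V$ has no critical point other than $0$;
- outside some ball, $V=|x|^2/2+b_1|x|+b_0$ with $b_1\ge0$.

For an admissible pair, (SVGD) is defined for all times.

**Proposition 1.** *Let $d\ge2$ and $\gamma\ge0$, and assume (ker), (UC) and $(\ell)$. Let $(V,\mu)$ be an admissible pair with directions $g_t$. Take $T<T'$ in $\mathbb T$, $s\in(0,1]$ with $sT\le1$, and $R_0>0$. Then there are $R\ge R_0$ and an admissible pair $(V',\mu')$, with directions $g'_t$, such that the following hold with $a=(R+5)\omega$.*

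1. *$V'=V$ on $B_R$, $\operatorname{supp}\mu\subset B_R$, and $\mu'=(1-m)\mu+\sigma$. Here $\sigma\ge0$ has mass $m\le s$, is supported in $B(a,1/10)$, and satisfies $\int(|\log\sigma|+V')\,d\sigma\le20s$.*
2. *$\|g'_t-g_t\|\le2s$ for $t<T$, and $\int_0^T\|g'_t-g_t\|_{C^1(B_{R_0})}dt\le s$.*
3. *$\int_T^{T'}\|g'_t\|\,dt\le s$ and $\|g'_{T'}\|\le s$. For $T\le t\le T'$, we have $\|g'_t\|\le\|g_T\|+2s$ if $\gamma=0$, and $\|g'_t\|\le s$ if $\gamma>0$.*
4. *If $sT=1$, then $m\sup_{B(a,1/2)}\big(|\nabla V'|+\|\nabla^2V'\|_{op}\big)\le6s$.*

The proof is in Appendix A.1. Applying the proposition infinitely often gives the main theorem.

**Theorem 1 (Inconsistency).** *Let $d\ge2$, $\gamma\ge0$ and $R_*>0$, and assume (ker), (UC) and $(\ell)$. There is an $\ell$-smooth potential $V\in C^\infty$, with no critical point other than $0$, such that $V=|x|^2/2$ on $B_{R_*}$ and $V\ge|x|^2/2$ everywhere, which has the following property.*

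*For every probability density $\nu$ and every $\varepsilon>0$, there is a smooth probability density $\mu_0$ with $\mathrm{KL}(\mu_0\mid\pi)<\infty$ from which (SVGD) is defined for all times, and:*

1. *$\|\mu_t-\nu\|_{L^1}\le\varepsilon$ for every $t\in\mathbb T$;*
2. *$I_{\rm Stein}(\mu_t\mid\pi)=O(t^{-2})$ as $t\to\infty$;*
3. *$\mu_t$ converges weakly to a probability measure $\mu_\infty$, and the total variation norm of $\mu_\infty-\nu$ is at most $\varepsilon$.*

*For $\gamma=0$ the solution is regular, so it is unique and satisfies (2).*

The proof is in Appendix A.2. For large $R_*$, the target is as close as we like to the standard Gaussian in total variation. It is sub-Gaussian, so it satisfies the $\mathrm T_1$ inequality.

The next lemma explains why $(L_0,L_1)$-smoothness excludes the mechanism: a large force must be paid for in KL divergence. Bounds of this type are due to Sun et al. (2022) under transport inequalities and to Liu et al. (2026) under upper smoothness.

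**Lemma 2.** *Under (temp, $q$), there is a constant $C$ such that every probability measure $\mu$ satisfies*
$$\int(1+|x|)^{-q}|\nabla V|\,d\mu\le C\big(1+\mathrm{KL}(\mu\mid\pi)\big).$$

**Theorem 2 (Consistency).** *Assume (ker), and let $\mathrm{KL}(\mu_0\mid\pi)<\infty$.*

1. *If either (temp, $q$) or (loc) holds, every regular solution of the flow satisfies $\mu_t\Rightarrow\pi$.*
2. *If $V$ is $(L_0,L_1)$-smooth, the iteration satisfies $\mu_t\Rightarrow\pi$ for all sufficiently small $\gamma$.*

Theorem 2 follows the usual two-step argument and is included to locate the threshold. Its proof is in Appendix B.1. For radial kernels, a classical theorem of Levinson shows that (UC) and (loc) cover all cases.

**Lemma 3.** *Assume (ker) with $\hat k(\xi)=\varphi(|\xi|)$ and $\varphi$ nonincreasing, and put*
$$\mathcal L(k)=\int_1^\infty\frac{\log(1/\varphi(r))}{r^2}\,dr .$$
*If $\mathcal L(k)=\infty$, then (UC) holds. Otherwise (loc) holds.*

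Say that the flow is *consistent* on a class of potentials if, for every potential in the class, every regular solution with finite initial KL divergence converges weakly to $\pi$.

**Corollary 1 (Threshold).** *Let $d\ge2$, and let $k$ be as in Lemma 3.*

1. *For $\ell(u)=1+u^\rho$ with $\rho\ge0$, the flow is consistent on the $\ell$-smooth potentials if and only if $\rho\le1$ or $\mathcal L(k)<\infty$.*
2. *For $\ell(u)=1+u\log^\alpha(e+u)$ with $\alpha\ge0$ and $\alpha\ne1$, it is consistent on the $\ell$-smooth potentials if and only if $\alpha<1$ or $\mathcal L(k)<\infty$.*

## 4 Examples

The Gaussian kernel has $\varphi(r)\propto e^{-cr^2}$. The IMQ kernel $(1+|x-y|^2/c^2)^\beta$, $\beta<0$, is a scale mixture of Gaussians with an exponentially decaying spectral density. In both cases $\mathcal L(k)=\infty$, so Theorem 1 applies. The IMQ kernel is usually recommended for its ability to detect non-convergence, yet it reports $I_{\rm Stein}\to0$ on these trajectories.

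Matérn kernels have $\varphi(r)\propto(1+r^2)^{-b-d/2}$, and they satisfy (ker) when $b>2$. Here $\mathcal L(k)<\infty$, so the flow is consistent on all potentials. Infinite differentiability of the kernel is not the cause of failure. The kernels with $\varphi(r)\propto e^{-r^b}$ are all $C^\infty$, and they give consistency on all potentials exactly when $b<1$.

Finally, $V(x)=\exp(|x|^2)$ is not $(L_0,L_1)$-smooth, and its gradient grows faster than root-exponentially. It satisfies (temp, $1$). So for every kernel satisfying (ker), the flow converges to $\pi$ from every compactly supported start with finite KL divergence.

## 5 Conclusion and Future work

For the Gaussian and IMQ kernels, a smoothness condition decides whether population SVGD has the right limit, even in continuous time. In the power scale, the $(L_0,L_1)$ condition is exactly the boundary.

We have not settled the borderline case $\alpha=1$ or the case $d=1$. We also do not know whether the failure can occur from a fixed Gaussian initialization.

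# Appendix

## A Inconsistency results

### A.1 Proof of Proposition 1

The proof borrows two standard ideas. One is the duality between unique continuation and approximate controllability (see Lions, 1988). The other is the control of an RKHS flow through finitely many points, as in landmark matching (Joshi and Miller, 2000).

A *law* is a map $G:I+C_b(\mathbb R^d;\mathbb R^d)\to\mathcal H$ that is Lipschitz on bounded sets for the uniform distance. Its *trajectory* solves $X_0=I$, $\dot X_t=-G(X_t)\circ X_t$, and its directions are the $G(X_t)$. The SVGD solution for $(V,\mu)$ is the trajectory of
$$G_0(Y)=\int\Psi_V(Y(x))\,\mu(dx).$$

**Lemma 4.** *Let $G$ be a law whose trajectory exists on $[0,T']$. Suppose that laws $G_n$ converge to $G$ uniformly on each set $\{Y:\|Y-I\|_\infty\le M,\ \mathrm{Lip}(Y)\le M\}$. Then their trajectories exist on $[0,T']$ for large $n$. The trajectories converge in $\|\cdot\|_\infty$ and the directions converge in $\mathcal H$, uniformly on $[0,T']$.*

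Fix a smooth function $W$ equal to $|x|$ for $|x|\ge1$. The map $F(x)=k_x\nabla W(x)\in\mathcal H$ is bounded and Lipschitz. Put $E=\operatorname{supp}\mu$.

Steps 1–5 add massless points, called *markers*, which move with the flow and exert forces. Step 6 replaces them by actual mass. Each parameter is chosen after the preceding ones, and implicit constants may depend on those.

**Step 1: a distant marker that moves steadily.** Let
$$G_1(Y)=G_0(Y)+sF(Y(a)),$$
with trajectory $X^1$ and directions $g^1$, and put $y_t=X^1_t(a)$. We let $R\to\infty$ and work on $[0,T]$.

The law $G_0$ depends only on $Y|_E$. As long as $\sup_E|X_t^1-X_t|\le1$, the norms $\|g^1_t\|$ are bounded independently of $R$. So $y_t$ stays within a bounded distance of $a$, and by (K2), $k_{y_t}\to0$ in $C^1$ on bounded sets. Grönwall's inequality gives $\sup_E|X^1_t-X_t|\to0$. Hence $X^1$ exists on $[0,T]$, and uniformly in $t$,
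$$g^1_t=g_t+s\,k_{y_t}\omega+o(1)\quad\text{in }\mathcal H.$$
The gradient of $k_y$ vanishes at $y$. By (K2), therefore,
$$g^1_t(y_t)=s\omega+o(1),\qquad Jg^1_t(y_t)=o(1).$$
We can now fix $R\ge R_0$ so that the following hold for $t\le T$.

- **(A1)** All coordinates of $g^1_t(y_t)$ are positive, and $|y_t-a+st\omega|<1/20$.
- **(A2)** $\|g^1_t-g_t\|<3s/2$, $\int_0^T\|g^1_t-g_t\|_{C^1(B_{R_0})}dt<s/2$, and $X^1_t(E)\subset B_{R-1}$.
- **(A3)** $JX^1_T(a)$ is invertible, and $\partial_lW\ge1/(2\sqrt d)$ on $B(a,2)$ for every $l$.
- **(A4)** $V$ has its radial form outside $B_{R-1}$, $\int_R^\infty du/\ell(u)\le1/4$, and $\ell(u)\ge u\ge2$ for $u\ge R$.

**Step 2: the sites.** By (A3), $X_T^1$ has a local inverse $b(\cdot)$ with $b(y_T)=a$. Choose a small open ball $D$ near $y_T$ such that (A1) also holds for the path $t\mapsto X^1_t(b(z))$ of every $z\in\bar D$. Let $\Gamma(z)$ be the image of this path for $t\le T$.

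Since $d\ge2$, each such image is a compact null set. After shrinking and moving $D$, we may therefore assume that it has distance $2r_0>0$ from the path of $a$.

Let $\Lambda$ be a common Lipschitz constant, on $\{\|Y-X^1_T\|_\infty\le1\}$, for all laws $G_1+\sum_p\kappa_pF(Y(b_p))$ with $\kappa_p\ge0$ and $\sum_p\kappa_p\le1$. It does not depend on the number or position of the $b_p$. Put
$$\epsilon=\min\Big\{\frac s4,\ r_0,\ \frac1{100Bd^2}\Big\},\qquad\delta=\frac{\epsilon\,e^{-\Lambda T'}}{8(1+\Lambda)(1+T')}.$$

A function orthogonal to all $k_z$ with $z\in D$ vanishes on $D$. By (UC), these $k_z$ therefore span a dense subspace of $\mathcal H_0$. Choose $z_1,\dots,z_N\in D$ and coefficients $c_{il}$ with
$$\Big\|g^1_T-\sum_{i,l}c_{il}\,k_{z_i}e_l\Big\|<\delta.\tag{3}$$
This condition is open in $(z_1,\dots,z_N)$. By Fubini's theorem, we may also require that $z_j\notin\Gamma(z_i)$ for $i\ne j$.

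**Step 3: one marker for each site and coordinate.** Let $n_i$ be a unit vector orthogonal to $g^1_T(z_i)$. For $p=(i,l)$ and small $\tau>0$, define
$$z_p=z_i+l\tau n_i,\qquad e_p=e_l,\qquad b_p=b(z_p),\qquad D_p=\overline{B(z_p,\tau/4)}.$$
For small $\tau$, the $D_p$ are disjoint subsets of $D$. Moreover, (3) remains true when $z_i$ is replaced, in the term $(i,l)$, by any point of $D_{(i,l)}$.

We claim that, for small $\tau$,
$$\Gamma(z_p)\cap D_{p'}=\emptyset\qquad(p\ne p').\tag{4}$$
For different sites this follows by continuity from Step 2. Suppose that $p$ and $p'$ belong to the same site $z_i$. By (A1), the $\omega$-coordinate of the path decreases at a rate bounded below. So the path can be within $(d+1)\tau$ of $z_i$ only when $T-t=O(\tau)$. At such times it equals $z_p+(T-t)g^1_T(z_i)+o(\tau)$. Its $n_i$-coordinate then differs from that of $z_{p'}$ by at least $\tau-o(\tau)$, which proves (4).

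Now let
$$G_2(Y)=G_1(Y)+\kappa\sum_pF(Y(b_p)),\qquad0<\kappa Nd\le s,$$
with trajectory $X^2$ on $[0,T]$, and put $h=G_2(X^2_T)$. By Lemma 4, we can take $\kappa$ so small that:

- (A1) holds for $X^2$ along the paths of all markers, and (A2) holds for $X^2$;
- the path of $b_p$ avoids $D_{p'}$ for $p'\ne p$, and the path of $a$ has distance greater than $r_0$ from $D$;
- $\|X^2_T-X^1_T\|_\infty<\min\{1/2,\tau/100\}$ and $\|h-g^1_T\|<\delta$;
- all coordinates of $h$ are positive on $\bar D$.

**Step 4: stopping the dynamics.** Consider maps $Y$ with $Y(b_p)\in D_p$ for all $p$. Let $P_Y$ be the orthogonal projection of $\mathcal H$ onto the span of the $k_{Y(b_p)}e_p$. By Step 3 and the reproducing property,
$$\|h-P_Yh\|\le2\delta,\qquad e_p\cdot(P_Y\psi)(Y(b_p))=e_p\cdot\psi(Y(b_p)).\tag{5}$$
By (K3), the Gram matrices are invertible on the compact set $\prod_pD_p$. So the coefficients of $P_Y\psi$ are bounded linear functions of $\psi$ and Lipschitz functions of $Y$.

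Take a small $\eta>0$. Let $\theta_t=\min\{1,(t-T)/\eta\}$ for the flow and $\theta_t=1$ for the iteration. Define $\bar X=X^2$ on $[0,T]$, and continue it for $t\ge T$ with the directions
$$\bar g_t=G_2(\bar X_t)-\theta_tP_{\bar X_t}\big(G_2(\bar X_t)-\eta h\big).\tag{6}$$
Put $\Delta(t)=\int_T^t\|\bar g\|$, which bounds $\|\bar X_t-\bar X_T\|_\infty$. We work as long as
$$t\le T',\qquad\Delta(t)<\epsilon,\qquad\bar X_t(b_p)\in B(z_p,\tau/8)\ \text{ for all }p,$$
and show that the last two conditions never fail. For the iteration this is an induction on the step.

Since $\|G_2(\bar X_t)-h\|\le\Lambda\Delta(t)$ and $\|I-\theta_tP_Y\|_{op}\le1$, we have
$$\|\bar g_t\|\le\|h-\theta_tP_{\bar X_t}h\|+\Lambda\Delta(t)+\eta\|h\|.$$
The first term is at most $\|h\|$, and it is at most $2\delta$ when $\theta_t=1$. Hence
$$\Delta(t)\le2\delta T'+O(\eta)+\Lambda\int_T^t\Delta .$$
For small $\eta$, Grönwall's inequality and the choice of $\delta$ give
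$$(1+\Lambda)\Delta(t)\le\frac\epsilon2,\qquad\|\bar g_t\|\le\|h\|+\epsilon,\qquad\|\bar g_t\|\le\epsilon\ \text{ when }\theta_t=1.\tag{7}$$

Next consider the coordinate $\zeta_p(t)=e_p\cdot\bar X_t(b_p)$. By (5) and (6),
$$-\dot\zeta_p(t)=e_p\cdot\big[(1-\theta_t)G_2(\bar X_t)+\theta_t\eta h\big](\bar X_t(b_p)).$$
When $\theta_t<1$ we have $t\le T+\eta$, so $G_2(\bar X_t)=h+O(\eta)$. The coordinates of $h$ are positive on $\bar D$. Therefore, for some $c>0$,
$$-\dot\zeta_p\ge c\eta,\qquad\int_T^t|\dot\zeta_p|=O(\eta).\tag{8}$$

It remains to control the other coordinates. The markers $(i,l)$ and $(i,l')$ are within $d\tau$ of each other. By (K1), the $l'$-th coordinate of marker $(i,l)$ thus has speed at most $|\dot\zeta_{(i,l')}|+Bd\tau\|\bar g_t\|$. The total displacement of this marker after time $T$ is at most
$$O(\eta)+Bd^2\tau\epsilon\le O(\eta)+\tau/100 .$$
For small $\eta$ it therefore remains in $B(z_p,\tau/16)$.

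Thus $\bar X$ exists up to time $T'$. By (A2) and (7), the directions $\bar g$ satisfy assertions 2 and 3 with strict inequalities. Since $\Delta\le\epsilon/2$, the marker $a$ stays outside $D$, the set $E$ stays in $B_{R-1/2}$, and all markers stay outside $B_{R+3}$.

**Step 5: writing the forces into a potential.** For $T\le t\le T'$, equation (6) has the form
$$\bar g_t=G_2(\bar X_t)+\sum_pf_p(t)\,k_{\bar X_t(b_p)}e_p ,$$
where the $f_p$ are bounded uniformly in $\eta$. For the flow, $f_p$ is Lipschitz and $f_p(T)=0$.

By (A1) and (8), $\zeta_p$ is strictly decreasing on $[0,T']$. So we can define a Lipschitz function $w'_p$ on $\mathbb R$ by requiring
$$w'_p(\zeta_p(t))=f_p(t)\qquad(T\le t\le T')$$
and extending it as follows. For the flow, extend by zero above $\zeta_p(T)$, and linearly to zero over a length $\eta$ below $\zeta_p(T')$. For the iteration, interpolate linearly, and go to zero over a length $\eta$ at both ends.

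Let $w_p$ be the primitive that vanishes near $+\infty$. By (8), $\|w_p\|_\infty=O(\eta)$. For small $\eta$, both $w_p$ and $w_p'$ vanish at $\zeta_p(t)$ for all $t<T$.

Let $\chi_p$ be a smooth cutoff supported in $D_p$ and equal to $1$ on $B(z_p,\tau/8)$, and put
$$U(x)=\frac1\kappa\sum_pw_p(e_p\cdot x)\,\chi_p(x).$$
For $t<T$, $\nabla U$ vanishes at every marker. For $t\ge T$, it vanishes at the marker $a$, and $\kappa\nabla U(\bar X_t(b_p))=f_p(t)e_p$.

Include $a$ among the markers, with weight $\kappa_p=s$, and give the others weight $\kappa_p=\kappa$. Then $\bar X$ is the trajectory on $[0,T']$ of the law
$$G_3(Y)=G_0(Y)+\sum_p\kappa_p\,k_{Y(b_p)}\nabla(W+U)(Y(b_p)),\qquad\sum_p\kappa_p\le2s.$$

For each ball $D_p$, pick a coordinate $l'$ with $e_{l'}\ne e_p$. On $D_p$, the derivative $\partial_{l'}U$ falls only on the cutoff, so it is $O(\eta)$. Using (A3), we fix $\eta$ so small that
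$$|U|<1,\qquad\partial_{l'}(W+U)>\frac1{4\sqrt d}\ \text{ on }D_p.\tag{9}$$

**Step 6: replacing markers by mass.** First mollify the $w_p$. This makes $U$ smooth, changes it arbitrarily little in $C^1$, and preserves (9). Then replace evaluation at each $b_p$ by an average against a smooth probability density $\beta_p$ supported very close to $b_p$. By Lemma 4, both operations change the trajectory and directions on $[0,T']$ as little as we wish.

Let $\vartheta$ be a smooth nondecreasing function with $\vartheta=0$ on $(-\infty,0]$, $\vartheta=1$ on $[1,\infty)$, and $\vartheta'\le2$. For large $\lambda$, put
$$H(u)=\int_R^{R+u}\frac{du'}{\ell(u')},\qquad v(r)=H^{-1}\big(H(\lambda)\vartheta(r-R)\big).$$
Then $v=0$ on $[0,R]$ and $v=\lambda$ on $[R+1,\infty)$. By (A4), $0\le v'\le\ell(R+v)/2$. Define
$$V'(x)=V(x)+\int_0^{|x|}v(r)\,dr+\lambda U(x),\qquad\sigma=\frac1\lambda\sum_p\kappa_p\beta_p,$$
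and $\mu'=(1-m)\mu+\sigma$, where $m\le2s/\lambda$ is the mass of $\sigma$.

Consider the law
$$(1-m)G_0(Y)+\sum_p\kappa_p\int\Big[k_{Y(x)}\nabla(W+U)(Y(x))+\frac1\lambda\Psi_V(Y(x))\Big]\beta_p(dx).$$
As $\lambda\to\infty$, it converges uniformly on bounded sets to the smoothed version of $G_3$. By Lemma 4, for large $\lambda$ its directions satisfy assertions 2 and 3. Its trajectory also keeps $E$ inside $B_R$ and $\operatorname{supp}\sigma$ outside $B_{R+1}$. In these two regions, $\nabla V'$ equals $\nabla V$ and $\nabla V+\lambda\nabla(W+U)$, respectively. So this trajectory is the SVGD solution for $(V',\mu')$ on $[0,T']$.

We next check admissibility. We have $V'\ge V$, because $\int_0^{|x|}v\ge2\lambda$ on the balls $D_p$. There are three regions.

- On $B_R$, we have $V'=V$.
- Outside $B_R$ and the balls $D_p$, $V'$ is radial, with slope $u=r+b_1+v(r)\ge R+v(r)$. The eigenvalues of its Hessian are $1+v'$ and $u/r$. Both lie in $[0,\ell(u)]$, by (A4).
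- On the balls $D_p$, (9) gives $|\nabla V'|\ge\lambda/(4\sqrt d)$, while $\|\nabla^2V'\|_{op}=O(\lambda)$. Since $\ell(u)/u\to\infty$, the $\ell$-smoothness bound holds there for large $\lambda$.

In particular, no new critical point appears. The required radial form holds outside $B_{R+7}$.

By (A1) at $t=0$, $\sigma$ is supported in $B(a,1/10)$. There $V'\le7\lambda+O(1)$, and $\int|\log\sigma|\,d\sigma=O(\lambda^{-1}\log\lambda)$. This gives assertion 1 for large $\lambda$.

Finally, if $sT=1$, then (A1) gives $D\subset B(a-\omega,1/20)$. So $U=0$ on $B(a,1/2)$, and there $|\nabla V'|+\|\nabla^2V'\|_{op}\le3\lambda$ for large $\lambda$. This gives assertion 4. ∎

### A.2 Proof of Theorem 1

We first construct $V$ for one smooth, compactly supported $\nu$ and one $\varepsilon$.

**The stages.** Take $s_0>0$ small, with $1/s_0\in\mathbb T$, $5Bs_0\le1$ and $3\gamma Bs_0<1$. Put
$$s_j=2^{-j}s_0,\qquad T_1=0,\qquad T_j=1/s_j\quad(j\ge2).$$
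Start from $(V_0,\mu^0)=(|x|^2/2,\nu)$. Apply Proposition 1 to $(V_{j-1},\mu^{j-1})$ with
$$(T,T',s,R_0)=(T_j,T_{j+1},s_j,r_j).$$
It yields a pair $(V_j,\mu^j)$ with maps $X^j$ and directions $g^j$, together with $R_j,a_j,\sigma_j,m_j$.

We choose $r_j\ge R_*$ to exceed all earlier radii $R_i$ by at least $10$. We also require $B_{r_j}$ to contain the neighbourhood of $\operatorname{supp}\mu^{j-1}$ of radius $6+\int_0^{T_j}\|g^{j-1}_t\|\,dt$.

The potentials $V_j$ are eventually constant on each ball. Their limit $V$ has the properties in the first paragraph of the theorem. The densities $\mu^j$ converge in $L^1$ to
$$\mu_0=\sum_{j\ge0}c_j\sigma_j,\qquad\sigma_0=\nu,\qquad c_j=\prod_{i>j}(1-m_i).$$
The supports of the $\sigma_j$ are disjoint and locally finite, so $\mu_0$ is smooth. By assertion 1, $\mathrm{KL}(\mu_0\mid\pi)<\infty$ and $\|\mu_0-\nu\|_{L^1}\le2s_0$.

By assertion 2, the directions $g^j$ converge locally uniformly in time to some $g$, and
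$$\|g_t-g^j_t\|\le2s_j\qquad(t<T_{j+1}).\tag{10}$$
Let $X$ solve $X_0=I$, $\dot X_t=-g_t\circ X_t$. Then $X^j_t\to X_t$ uniformly in space and locally uniformly in time.

**The limit solves (SVGD).** Fix $t_0$. The directions $g_t$ and $g^j_t$, for $t\le t_0<T_{j+1}$, form a relatively compact subset of $\mathcal H$. By (K2), there is $i_0\ge2$ such that, for $i\ge i_0$, all the corresponding maps move points of $B(a_i,1/10)$ by at most $1/10$.

On $B(a_i,1/2)$ we have $V=V_j=V_i$ for all $j\ge i$. By assertion 4, $\sigma_i$ therefore contributes at most $6s_i+Bs_i$ to $\|g^j_t\|$. It also contributes at most $6s_i$ to the integral (1) with $r=1/4$.

The finitely many $\sigma_i$ with $i<i_0$ stay in a compact set, on which $V_j=V$ for large $j$. Dominated convergence now gives
$$g_t=\int\Psi_V(X_t(x))\,\mu_0(dx).$$
So $X$ solves (SVGD), and (1) holds.

**Decay of the Stein Fisher information.** Let $j\ge2$ and $T_j\le t<T_{j+1}$. Assertion 3 at stages $j-1$ and $j$, together with (10), gives
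$$\|g_t\|\le s_{j-1}+2s_j+2s_j=\frac{12}{T_{j+1}}\le\frac{12}t .$$
This proves item 2. For the iteration, the same bounds give $\|g_t\|\le3s_0$ at all times. Hence $\gamma B\|g_t\|<1$, and every $X_t$ is a diffeomorphism, as it is for the flow.

**Total motion.** On $[T_i,T_{i+1})$, write $g=g^i+\sum_{l>i}(g^l-g^{l-1})$. Summing assertions 2 and 3 over the stages gives
$$\int_{T_j}^\infty\|g_t\|_{C^1(B_{r_j})}\,dt\le2B\sum_{i\ge j}s_i+\sum_{l>j}s_l\le5Bs_j.\tag{11}$$

Let $x\in\operatorname{supp}\mu^{j-1}$. By (10),
$$|X_{T_j}(x)-x|\le4+\int_0^{T_j}\|g_t^{j-1}\|\,dt .$$
By (11) and the choice of $r_j$, the path of $x$ then remains in $B_{r_j}$ and has finite length. Thus $X_t(x)$ converges for $\mu_0$-almost every $x$, and $\mu_t$ has a weak limit $\mu_\infty$.

For $j=1$, (11) shows that on $E=\operatorname{supp}\nu$, for all $t$,
$$|X_t-I|\le5Bs_0,\qquad\|JX_t-I\|_{op}\le e^{5Bs_0}-1.$$
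A change of variables gives
$$\|\mu_t-\nu\|_{L^1}\le2s_0+2\int_E\big|\nu-(\nu\circ X_t)\det JX_t\big|\,dx .$$
This is at most $\varepsilon$ once $s_0$ is small in terms of $\nu$, $\varepsilon$ and $B$. Item 1 follows. Item 3 follows because the total variation norm is weakly lower semicontinuous.

**One potential for all $\nu$.** Take a countable family of smooth, compactly supported densities that is $L^1$-dense among probability densities. Pair each of them with each $\varepsilon=1/n$.

Perform the stages of these countably many constructions in a single sequence, keeping the order within each construction. Apply every stage to the current potential. Choose each radius $R_0$ as above, and also so large that $B_{R_0}$ contains the supports of the finitely many solutions already built, up to their current horizons $T'$.

Later changes of the potential then leave each of these solutions unchanged up to its horizon. The preceding argument used each solution only up to that time. So it applies to every construction, with one common limit $V$. ∎

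## B Consistency results

### B.1 Proof of Theorem 2

We first prove a claim. *Assume (temp, $q$) or (loc). If $\mathrm{KL}(\nu_n\mid\pi)$ is bounded and $g_{\nu_n}\to0$, then $\nu_n\Rightarrow\pi$.*

The sequence is tight. Let $\nu$ be a limit point, and consider the distribution $S=\nu\nabla V+\nabla\nu$. For every $\phi\in\mathcal H_0$,
$$\int(\phi\nabla V-\nabla\phi)\,d\nu_n\to0.\tag{12}$$

Under (loc), we can pass to the limit in (12) for all translates of the compactly supported densities in $\mathcal H_0$. So $S$ is annihilated by convolution with an approximate identity, and $S=0$.

Under (temp, $q$), Lemma 2 shows that $S$ is tempered and that we can pass to the limit for all Schwartz functions in $\mathcal H_0$. These include all real $\phi$ with $\hat\phi\in C_c^\infty$, which are dense in the Schwartz space. Again $S=0$.

In both cases $\nabla(e^V\nu)=0$, so $\nu=\pi$. This proves the claim.

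For the flow, let $t_n\to\infty$. By (2), $\int_{t_n}^{t_n+1}\|g_t\|^2dt\to0$. So there are $t'_n\in[t_n,t_n+1]$ with $g_{t'_n}\to0$ and $\|X_{t'_n}-X_{t_n}\|_\infty\to0$. The claim gives $\mu_{t_n}\Rightarrow\pi$.

For the iteration, we repeat the descent argument of Sun et al. (2022), using Lemma 2 in place of their transport inequality. With $q=0$, Grönwall's inequality gives
$$1+|\nabla V(x+z)|\le e^{K|z|}\big(1+|\nabla V(x)|\big).\tag{13}$$
Suppose that $\mathrm{KL}(\mu_t\mid\pi)\le\mathrm{KL}(\mu_0\mid\pi)$. By Lemma 2, $\int(1+|\nabla V|)\,d\mu_t\le A$ for a constant $A$ independent of $t$, and so $\|g_t\|\le BA$.

If $\gamma BA\max\{B,K\}\le1/2$, then $I-\gamma g_t$ is a diffeomorphism, and
$$-\log\det(I-\gamma Jg_t)\le\gamma\operatorname{div}g_t+\gamma^2B^2\|g_t\|^2,$$
$$V(x-\gamma g_t(x))\le V(x)-\gamma\nabla V(x)\cdot g_t(x)+\gamma^2K\big(1+|\nabla V(x)|\big)\|g_t\|^2 .$$
Integrating against $\mu_t$, we obtain
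$$\mathrm{KL}(\mu_{t+\gamma}\mid\pi)\le\mathrm{KL}(\mu_t\mid\pi)-\gamma\big(1-\gamma(B^2+KA)\big)\|g_t\|^2 .$$
For small $\gamma$ this closes the induction and gives $g_t\to0$. The claim completes the proof. ∎

### B.2 Proof of Corollary 1

If $\mathcal L(k)<\infty$, apply Lemma 3 and Theorem 2. If $\rho\le1$, then (temp, $0$) holds, and Theorem 2 applies.

If $\alpha<1$, put $\Theta=\log(e+|\nabla V|)$. This function is locally Lipschitz, and $|\nabla\Theta|\le\Theta^\alpha$ almost everywhere. So $\Theta^{1-\alpha}$ is Lipschitz, and $\Theta^\alpha\le C(1+|x|)^{\alpha/(1-\alpha)}$. Thus (temp, $q$) holds with $q=\alpha/(1-\alpha)$.

In the remaining cases, (UC) and $(\ell)$ hold. Apply Theorem 1 with $\gamma=0$, $\varepsilon=1/2$, and any $\nu$ with $\|\nu-\pi\|_{L^1}>1$. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

We use the Lagrangian formulation, as in Lu et al. (2019). Put $G(Y)=\int\Psi_V(Y(x))\,\mu_0(dx)$. On a convex set, $\Psi_V$ has Lipschitz constant at most $B+\sup(B|\nabla V|+\|\nabla^2V\|_{op})$.

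By (1), $G$ is therefore Lipschitz on the uniform ball of radius $r$ around $X_t$, uniformly for $t\le T$. Any other solution is continuous in time for the uniform distance. Grönwall's inequality shows that it coincides with $X$.

Each $X_t$ is a $C^1$ diffeomorphism, and Liouville's formula gives
$$\log\frac{\mu_T}\pi(X_T(x))-\log\frac{\mu_0}\pi(x)=\int_0^T\big(\operatorname{div}g_t-\nabla V\cdot g_t\big)(X_t(x))\,dt .$$
Integrating against $\mu_0$ gives (2). Fubini's theorem applies by (1).

If $\mu_0$ has compact support, $G$ is Lipschitz on bounded sets. The same holds for $(L_0,L_1)$-smooth $V$, by (13) and Lemma 2. Picard iteration then gives a local solution, which satisfies (1). By (2), $\|X_t-I\|_\infty\le\sqrt{t\,\mathrm{KL}(\mu_0\mid\pi)}$, so the solution is global. ∎

### C.2 Proof of Lemma 2

Fix $x$, and put
$$r=r(x)=\frac{(1+|x|)^{-q}}{2^{q+3}K},\qquad u=|\nabla V(x)|.$$
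For $y\in B(x,2r)$, the ratio $r(y)/r(x)$ lies in $[2^{-q},2^q]$, and
$$\|\nabla^2V(y)\|_{op}\le\frac{1+|\nabla V(y)|}{8r}.$$
By Grönwall's inequality, $\|\nabla^2V\|_{op}\le e^{1/4}(1+u)/(8r)\le(1+u)/(6r)$ on this ball.

Write $\nabla V(x)=un$ with $|n|=1$. For $y\in B(x-rn,r/4)$, Taylor's formula gives
$$V(y)\le V(x)-\tfrac34ru+\tfrac14r(1+u)\le V(x)-\tfrac12ru+1 .$$
Consequently,
$$e^{r(x)|\nabla V(x)|/2-V(x)}\le C\,r(x)^{-d}\int_{B(x,2r(x))}e^{-V(y)}\,dy .$$
Integrate in $x$. Since $r(x)$ and $r(y)$ are comparable, Fubini's theorem gives $\int e^{r|\nabla V|/2}\,d\pi<\infty$. Finally, apply the entropy inequality
$$\int f\,d\mu\le\mathrm{KL}(\mu\mid\pi)+\log\int e^f\,d\pi$$
with $f=r|\nabla V|/2$. ∎

### C.3 Proof of Lemma 3

By Hölder's inequality and the fourth moment bound, $\int\hat k^{1-\theta}<\infty$ for some small $\theta>0$. So every $f\in\mathcal H_0$ satisfies
$$\int_{|\xi|>r}|\hat f|\le\|f\|\Big(\int_{|\xi|>r}\hat k\Big)^{1/2}\le C\varphi(r)^{\theta/2}.$$
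The restriction of $f$ to a line is the Fourier transform of a finite complex measure on $\mathbb R$, whose tails obey the same bound.

Suppose that $\mathcal L(k)=\infty$ and that $f$ vanishes on a ball. By Fact 1 below, $f$ vanishes on every line through the centre of the ball. Hence $f=0$.

Now suppose that $\mathcal L(k)<\infty$, and put $\psi(r)=\log\big(\varphi(1)/\varphi(1+\sqrt d\,r)\big)$. Apply Fact 2 to the weight $\psi(2r)+2\log(1+r)$. It gives a function $\phi$ with arbitrarily small support. The Fourier transform of $|\phi|^2$ is a convolution, and it is bounded by $Ce^{-\psi(|r|)}$.

The nonnegative function $f(x)=\prod_l|\phi(x_l)|^2$ therefore satisfies
$$|\hat f(\xi)|\le Ce^{-\psi(\max_l|\xi_l|)}\le C'\hat k(\xi).$$
Thus $f\in\mathcal H_0$, and normalizing $f$ gives (loc). ∎

### C.4 Proof of Lemma 4

Let $X,g$ and $X^n,g^n$ be the trajectories and directions of $G$ and $G_n$. Put $A=1+\sup_{t\le T'}\|g_t\|$ and $M=e^{BAT'}$.

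As long as $\|g^n\|\le A$ before time $t$, (K1) gives $\|X^n_t-I\|_\infty\le M$ and $\mathrm{Lip}(X^n_t)\le M$. Hence
$$\|g^n_t-g_t\|\le o(1)+C\|X^n_t-X_t\|_\infty,$$
$$\|X^n_t-X_t\|_\infty\le\int_0^t\big(\|g^n-g\|+BA\|X^n-X\|_\infty\big).$$
By Grönwall's inequality, both quantities are $o(1)$, uniformly in $t$. So for large $n$ the bound $A$ is not reached on $[0,T']$. ∎

## D Miscellaneous

Lemma 3 uses two classical results.

**Fact 1** (Levinson, 1940; in this form, Koosis, 1988, Chapter VII, and Poltoratski, 2010, Theorem 7). Let $\sigma$ be a finite complex measure on $\mathbb R$ whose Fourier transform vanishes on an interval. If
$$\int_1^\infty\frac{\log|\sigma|((r,\infty))}{r^2}\,dr=-\infty,$$
then $\sigma=0$.

**Fact 2** (Paley–Wiener; see Koosis, 1988, Chapter IV). Let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\int_1^\infty\psi(r)r^{-2}dr<\infty$. For every $\eta>0$, there is a nonzero continuous function $\phi$ supported in $[-\eta,\eta]$ such that $|\hat\phi(r)|\le Ce^{-\psi(|r|)}$ for all real $r$.
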